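# The Echo Bias of Decentralized SGD: Tight Bounds under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Versini, Mangold and Dieuleveut showed that, with independent samples, the stochastic bias of constant-step Decentralized SGD vanishes on quadratics. In general it is, at first order, inversely proportional to the number of clients and independent of the topology. We show that none of these properties survives temporal dependence, although the first-order speed-up of the variance does. For quadratics and every symmetric gossip matrix, we determine the worst-case bias up to absolute constants, under a step-size condition that involves no spectral gap. The bias is proportional to the *echo* of the network: the expected number of returns of the gossip walk before the data decorrelate. No undirected network of bounded degree has a linear speed-up in the bias. On large expanders, however, the bias does not depend on the mixing time of the data, and a directed network of degree two can have exponentially smaller bias than a central server. We also prove that Richardson–Romberg extrapolation, of any order, does not restore the speed-up.

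## 1 INTRODUCTION

In Decentralized Stochastic Gradient Descent (DSGD), $m$ clients alternate a local stochastic gradient step with an averaging step over a graph (Nedić and Ozdaglar, 2009; Lian et al., 2017). With a constant step size $\gamma$, the iterates settle in a stationary regime. Averaging over time removes their variance, so the bias determines the accuracy that is eventually reached.

Versini et al. (2026) computed this bias to first order in $\gamma$ and found two separate parts. One comes from heterogeneity and depends on the graph. The other comes from noise, is of order $\gamma/m$, does not depend on the graph, and is zero for quadratic objectives. Their analysis assumes a fresh independent sample at every step.

Clients that read a sensor or follow a trajectory do not receive such samples. For one client, Markovian data with mixing time $\tau$ create a bias of order $\gamma\tau$ (Huo et al., 2023; Lauand and Meyn, 2023). It is natural to expect $\gamma\tau/m$ on any connected network.

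In this work, we show that this is false and find the correct order. A sample used by client $k$ perturbs the iterates. After $s$ rounds of gossip with the matrix $W$, a fraction $(W^s)_{kk}$ of the perturbation is back at client $k$, where it meets a correlated sample. We call the accumulated returns the *echo*. On a sparse undirected graph, the echo stays bounded away from zero however many clients are added. Our contributions are the following.

- In Section 3, we extend the first-order expansions of Versini et al. to Markovian data. The variance keeps its form. The bias gains a term that depends on the topology, even for identical clients.
- In Section 4, we prove matching non-asymptotic upper and lower bounds on the bias for every symmetric $W$. They are tight jointly in the network, the mixing time, the step size and the condition number. We then find how many clients can be used before the linear speed-up stops.
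- In Section 5, we find the exact smallest echo of undirected networks of a given degree, and we construct a directed network that goes far below it.
- In Section 6, we give a lower bound for every Richardson–Romberg rule. On a $D$-dimensional torus, no rule achieves an order better than $\gamma^{D/2}$ uniformly in the mixing time.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|v|_A^2=v^\top Av$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. For a measure $\pi$, we set $\pi h=\int h\,d\pi$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants.

## 2 PROBLEM SETTING

**Decentralized Learning.** Client $k$ has a loss $\ell_k(\theta,\xi)$ on $\mathbb R^d$, with gradient $g_k(\theta,\xi)$, and a data stream $(\xi^k_t)_{t\in\mathbb Z}$ with marginal law $\pi_k$. Let $f_k=\pi_k\ell_k$ and $f=\frac1m\sum_kf_k$, and let $\theta^\star$ minimize $f$. The algorithm is

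$$\theta^k_t=\sum_{j=1}^mW_{kj}\big(\theta^j_{t-1}-\gamma\,g_j(\theta^j_{t-1},\xi^j_t)\big).\tag{DSGD}$$

We write $\Theta_t$ for the stacked vector, $\bar\theta_t=\frac1m\sum_k\theta_t^k$, and $\mathbf W=W\otimes I_d$.

**Assumptions.**

**A1 (Regularity).** Every $\ell_k(\cdot,\xi)$ is $\mu$-strongly convex and $L$-smooth, and $g_k(\theta^\star,\cdot)\in L^2(\pi_k)$. We set $\kappa=L/\mu$ and assume $\kappa\ge2$.

**A2 (Gossip).** The matrix $W$ is nonnegative and doubly stochastic. Its *degree* is the largest number of nonzero entries in a row.

**A3 (Sampling).** The streams are independent stationary Markov chains with kernels $P_k$. For some integer $\tau\ge1$, we have $P_k^\tau(x,\cdot)\ge\frac12\pi_k$ for all $k$ and $x$.

A3 is Doeblin's condition. It implies

$$\sup_xd_{\rm TV}\big(P_k^s(x,\cdot),\pi_k\big)\le 2^{1-s/\tau}.\tag{1}$$

For finite reversible chains, it holds with $\tau$ of the order of the mixing time (Levin and Peres, 2017).

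All our lower bounds use a *refresh chain*, which keeps its sample with probability $\lambda$ and otherwise draws a new one. It satisfies A3 when $\lambda\le2^{-1/\tau}$. The losses and noise in these examples meet every assumption of Versini et al. except independence in time.

For $\gamma\le1/L$, each step of (DSGD) is a $(1-\gamma\mu)$-contraction. Iterating from time $-\infty$ therefore defines a stationary process in $L^2$, which every run on the same data approaches geometrically. From now on, $(\Theta_t)_{t\in\mathbb Z}$ denotes this process. We write $\Theta_{\rm det}=(\theta_k^{\rm det})_k$ for the fixed point of the algorithm with exact gradients. The *stochastic bias* is $\mathbb E\Theta_0-\Theta_{\rm det}$.

**The Echo.** For a horizon $n>0$, define

$$\mathcal E_k(n)=\sum_{s\ge1}2^{-s/n}(W^s)_{kk},\qquad \mathcal E(n)=\frac1m\sum_k\mathcal E_k(n),\qquad\mathcal E_{\max}(n)=\max_k\mathcal E_k(n).$$

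For symmetric $W$ and $n\ge1$, changing $n$ by a constant factor changes these quantities by at most a constant factor (Lemma F.1).

## 3 FIRST-ORDER EXPANSIONS

We first fix the network and let $\gamma\to0$. Put $\varepsilon_k^\star(\xi)=g_k(\theta^\star,\xi)-\nabla f_k(\theta^\star)$ and $\bar A=\nabla^2f(\theta^\star)$. Let $\boldsymbol J$ be the inverse of the map $X\mapsto\bar AX+X\bar A$, and define

$$\mathcal C=\frac1m\sum_k\sum_{s\in\mathbb Z}\mathbb E\big[\varepsilon^\star_k(\xi_s^k)\varepsilon^\star_k(\xi^k_0)^\top\big],\qquad c_k(s)=\mathbb E\big[\nabla^2\ell_k(\theta^\star,\xi_s^k)\,\varepsilon_k^\star(\xi_0^k)\big].$$

**Proposition 3.1.** *Assume A1–A3 and $W^s\to\frac1m\mathbf 1\mathbf 1^\top$. Assume that $g_k(\theta^\star,\cdot)$ is bounded and that the losses are $C^4$, with uniformly bounded third and fourth derivatives. Then, for all clients $i,j$,*

$$\mathbb E\big[(\theta_0^i-\theta^\star)(\theta_0^j-\theta^\star)^\top\big]=\frac\gamma m\boldsymbol J\mathcal C+O(\gamma^{3/2}),$$

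$$\mathbb E\theta_0^i-\theta_i^{\rm det}=-\frac{\gamma}{2m}\bar A^{-1}\nabla^3f(\theta^\star)\boldsymbol J\mathcal C+\frac\gamma m\bar A^{-1}\sum_{k=1}^m\sum_{s\ge1}(W^s)_{kk}\,c_k(s)+O(\gamma^{3/2}).$$

We prove this in Appendix A. With independent samples, $c_k(s)=0$, and we recover Propositions 4.2 and 4.5 of Versini et al.

The new term is an average over clients, so it need not decrease with $m$. For identically distributed clients with refresh chains and $\lambda=2^{-1/\tau}$, it equals $\gamma\,\mathcal E(\tau)\bar A^{-1}c_1(0)$.

The remainders depend on $m$, on $\tau$ and on the spectral gap. The expansion therefore says little about large networks or slowly mixing data, which we treat next.

## 4 TIGHT NON-ASYMPTOTIC BOUNDS

We now consider quadratics, whose stochastic bias is exactly zero under independent sampling (Versini et al., 2026, Proposition 4.4).

**A4 (Quadratic losses).** There are symmetric matrices $A_k(\xi)$ and vectors $\varepsilon_k(\xi)$, with $\pi_k\varepsilon_k=0$ and $\pi_k|\varepsilon_k|^2\le\sigma^2$, such that

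$$g_k(\theta,\xi)=\nabla f_k(\theta_k^{\rm det})+A_k(\xi)(\theta-\theta_k^{\rm det})+\varepsilon_k(\xi).$$

Let $\mathcal Q$ be the class of problems, in any dimension, that satisfy A1, A3 and A4 with $f_1=\dots=f_m$. In this class $\theta_k^{\rm det}=\theta^\star$, so the whole bias is stochastic. We define

$$\mathcal B=\sup_{\mathcal Q}|\mathbb E\bar\theta_0-\theta^\star|,\qquad n=\min\Big(\tau,\frac1{\gamma\mu}\Big).$$

The horizon $n$ is the shorter of the memory of the data and the memory of the algorithm.

**Bias of DSGD.**

**Theorem 4.1 (Lower bound).** *Assume A2 and $\gamma L\le1/4$. There is a one-dimensional problem in $\mathcal Q$, which does not depend on $W$ or $\gamma$, such that*

$$\mathbb E\bar\theta_0-\theta^\star\ \ge\ \frac{\sqrt\kappa\,\sigma\gamma}{5m}\sum_{k=1}^m\frac{\mathcal E_k(n/4)}{1+\gamma L\,\mathcal E_k(n/4)}.$$

The proof, in Appendix B, writes the mean iterate as an expectation over a gossip walk. It then shows that every return of the walk moves this mean in the same direction.

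For the upper bounds, we require

$$\gamma L\le\tfrac14,\qquad\gamma L\,\mathcal E_{\max}(4n)\le\tfrac1{200}.\tag{2}$$

**Theorem 4.2 (Upper bound).** *Assume A1–A4 and (2). Then, for possibly heterogeneous clients,*

$$m^{-1/2}\,|\mathbb E\Theta_0-\Theta_{\rm det}|\le36\sqrt\kappa\,\sigma\gamma\,\mathcal E_{\max}(4n).$$

*If $W$ is symmetric, then also $\mathcal B\le54\sqrt\kappa\,\sigma\gamma\,\mathcal E(4n)$.*

We prove this in Appendix C. The usual treatment of Markovian noise compares the iterate with its value $\tau$ steps earlier, which needs $\gamma L\tau\lesssim1$. We compare it instead with the iterate of a network in which one client uses exact gradients. At that client, the two differ only through the echo.

Together with Lemma F.1, the two theorems give our main result.

**Corollary 4.3.** *For every symmetric $W$ satisfying A2 and every step size satisfying (2),*

$$\mathcal B\asymp\sqrt\kappa\,\sigma\gamma\,\mathcal E(n).$$

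For the lazy walk on a $D$-dimensional torus, $(W^s)_{kk}\asymp s^{-D/2}+1/m$. This and the corresponding estimate for expanders give the table below, where constants may depend on $D$, the degree and the expansion.

| Network | $\mathcal B/(\sqrt\kappa\,\sigma\gamma)$ |
|---|---|
| Single client | $n$ |
| Ring | $\sqrt n+n/m$ |
| Two-dimensional torus | $\log(2n)+n/m$ |
| Torus with $D\ge3$, or bounded-degree expander | $1+n/m$ |
| Complete graph (central server) | $n/m$ |

*Impact of the number of clients.* Relative to a single client, the reduction of the bias saturates at a factor $\sqrt n$ on a ring and a factor $n$ on an expander.

*Impact of the mixing time.* On an expander with $m\ge1/(\gamma\mu)$, condition (2) reduces to $\gamma\lesssim1/L$, and the bias is of order $\sqrt\kappa\,\sigma\gamma$ for every $\tau$. Thus neither the admissible step size nor the bias depends on the mixing time.

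*Impact of the step size.* On a long ring with $\tau\ge1/(\gamma\mu)$, the bias is of order $\sigma\sqrt{\kappa\gamma/\mu}$. It is no longer linear in $\gamma$.

**Convergence Rate.** Let $\hat\theta_T$ be the network average after $T$ steps from a common point $\theta_{\rm init}$.

**Theorem 4.4.** *Assume A2 and (2), with $W$ symmetric. For every problem in $\mathcal Q$,*

$$\mathbb E|\hat\theta_T-\theta^\star|^2\lesssim(1-\gamma\mu)^{2T}\Big(|\theta_{\rm init}-\theta^\star|^2+\frac{\sigma^2}{\mu^2}\Big)+\frac{\gamma n\sigma^2}{\mu m}+\kappa\gamma^2\sigma^2\Big(\mathcal E(n)^2+\frac\kappa m\mathcal E_{\max}(n)^2\Big).$$

*Suppose in addition that $\gamma L\,\mathcal E_{\max}(n)\le1/\kappa$, or that $W$ is vertex-transitive and $m\ge\kappa$. Then*

$$\sup_{\mathcal Q}\mathbb E|\bar\theta_0-\theta^\star|^2\asymp\frac{\gamma n\sigma^2}{\mu m}+\kappa\gamma^2\sigma^2\mathcal E(n)^2.$$

The proof is in Appendix C. In the second setting, the stationary error has a linear speed-up if and only if $m\lesssim n/(\gamma L\,\mathcal E(n)^2)$.

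Decreasing the step size over time does not remove the obstruction.

**Proposition 4.5.** *Let $W$ satisfy A2 and be symmetric of degree at most $\Delta$. There is a one-dimensional problem in $\mathcal Q$, with $\tau=1$ and $\theta_{\rm init}-\theta^\star=\sigma/\mu$, such that every non-increasing schedule $0\le\gamma_t\le1/(4L)$ gives*

$$\mathbb E\hat\theta_T-\theta^\star\ge\frac{\sigma}{144\,\mu\Delta T}\qquad\text{for all }T\ge1.$$

We prove this in Appendix B. Since the bias has a fixed sign, the bound also holds for every deterministic convex combination of $\hat\theta_1,\dots,\hat\theta_T$.

For comparison, take $\kappa=2$, $\tau=1$ and $\gamma=\log(mT)/(\mu T)$ in Theorem 4.4, with $T$ large enough for (2). Up to logarithms, the squared error is at most $\sigma^2/(\mu^2mT)$ on the complete graph. Any other symmetric $W$ adds at most $\sigma^2/(\mu T)^2$. With bounded degree, the speed-up therefore stops at $m\approx T$, up to logarithms.

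## 5 CHOICE OF THE NETWORK

We now ask how small the echo can be made by choosing the graph and its weights.

**Theorem 5.1.** *Let $\Delta\ge2$, $n>0$ and $z=2^{-1/n}$. Over all $m$ and all symmetric $W$ of degree at most $\Delta$ that satisfy A2,*

$$\inf\mathcal E(n)=\frac{2(\Delta-1)}{\Delta-2+\sqrt{\Delta^2-4(\Delta-1)z^2}}-1\ \ge\ \frac{z^2}\Delta .$$

*The infimum is approached by uniform weights on $\Delta$-regular graphs of growing girth.*

The proof is in Appendix D. For $\Delta\ge3$, the infimum tends to $1/(\Delta-2)$ as $n\to\infty$. By Corollary 4.3, under (2) every undirected network of degree $\Delta$ has $\mathcal B\gtrsim\sqrt\kappa\,\sigma\gamma/\Delta$, whatever its size.

Symmetry is essential here, because it lets every message return after two steps.

**Corollary 5.2.** *Let $m\ge3$ and $W_{k,k+1}=W_{k,k+2}=\frac12$, with indices modulo $m$. Under A1, A3, A4 and (2),*

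$$m^{-1/2}\,|\mathbb E\Theta_0-\Theta_{\rm det}|\le288\sqrt\kappa\,\sigma\gamma\,n\,2^{-m/(8n)}.$$

Once $m/\log m$ exceeds a constant multiple of $n$, this is smaller than the worst-case bias $\sqrt\kappa\,\sigma\gamma n/m$ of a central server. This network also keeps the first-order variance of Proposition 3.1. Its consensus rate is that of a ring, since $W^\top W$ is the lazy ring walk. So the consensus rate does not determine the stochastic bias.

## 6 LIMITS OF RICHARDSON–ROMBERG EXTRAPOLATION

An *extrapolation rule* consists of distinct multipliers $\alpha_1,\dots,\alpha_K\in(0,1]$ and weights $w_j$ with $\sum_jw_j=1$. It outputs $\sum_jw_j\bar\theta_0^{(\alpha_j\gamma)}$, where the superscript is the step size. The runs may be coupled in any way.

The *order* of the rule is the smallest $r\ge1$ such that $M_r=\sum_jw_j\alpha_j^r\ne0$. By the Vandermonde determinant, $r\le K$. The rule of Versini et al. has order $2$.

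**Theorem 6.1.** *For each rule of order $r$, there is a constant $c_0\in(0,\frac14]$ with the following property. Let $W$ be symmetric and satisfy A2, let $\gamma\le1/L$, and let $1\le n'\le\min(\tau,c_0/(\gamma\mu))$. Set*

$$R=\frac{(\gamma\mu)^r}{m}\sum_{s\ge r}\binom{s-1}{r-1}2^{-s/n'}\operatorname{tr}W^s .$$

*Then $0<R\le\frac12$, and*

$$\sup_{\mathcal Q}\Big|\sum_jw_j\mathbb E\bar\theta_0^{(\alpha_j\gamma)}-\theta^\star\Big|\ge c_0\,\frac\sigma\mu\,\frac{R}{\log(1/R)}.$$

We prove this in Appendix E. It has two consequences for $\gamma\mu\le c_0$.

*Bounded degree.* Take $n'=1$ and keep only the term $s=2r$. By Jensen's inequality, $\frac1m\operatorname{tr}W^{2r}\ge(\frac1m\operatorname{tr}W^2)^r\ge\Delta^{-r}$. Hence $R\ge(\gamma\mu/(4\Delta))^r$, and the extrapolated bias does not vanish as $m\to\infty$.

*Tori.* Let $\tau\ge1/(\gamma\mu)$ and $n'=c_0/(\gamma\mu)$. On a $D$-dimensional torus of any size, the terms $2rn'\le s\le3rn'$ give $R\ge c\,(\gamma\mu)^{D/2}$, where $c$ depends on $D$ and the rule. A bias of order $\gamma^2$ uniformly in $\tau$ is thus impossible for $D\le3$, even as $m\to\infty$. On a long ring with fixed $\kappa$, a rule improves on plain DSGD by at most a logarithmic factor.

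## 7 CONCLUSION

The topology independence of the stochastic bias of DSGD relies on independence in time. With Markovian data, the worst-case bias on a symmetric network is of order $\sqrt\kappa\,\sigma\gamma\,\mathcal E(n)$. Gossip can remove the mixing time from this bias, but sparse undirected gossip cannot make it decay with the number of clients.

Our matching bounds concern quadratic losses that are strongly convex for every sample, and step sizes satisfying (2). For general losses, we have proved only the first-order expansion. We have no matching upper bound for Theorem 6.1, and we have not treated gradient tracking.

---

# Supplementary Materials

We begin with additional related work. The proofs are organized as follows.

- Appendix A proves the first-order expansions.
- Appendices B and C prove the lower and upper bounds of Section 4.
- Appendices D and E prove the results of Sections 5 and 6.
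- Appendix F contains a lemma on the echo.

## Additional Related Work

**Stationary Bias.** The Markov chain analysis of constant-step SGD was developed by Dieuleveut et al. (2020). It was extended to federated learning by Mangold et al. (2025) and to DSGD by Versini et al. (2026), all with independent samples.

For one client with Markovian data, Nagaraj et al. (2020) exhibited a nonzero bias in least squares and avoided it by discarding samples. Expansions are due to Huo et al. (2023, 2024), Lauand and Meyn (2023) and Allmeier and Gast (2024). The case $m=1$ of Proposition 3.1 is theirs, and Appendix A uses the same Poisson-equation method.

**Markovian Data with Several Clients.** Khodadadian et al. (2022) proved a linear speed-up of the leading error term with a server. Sun et al. (2023) and Zeng et al. (2023) gave convergence bounds on networks, and Wang et al. (2026) studied stability and generalization. To our knowledge, no earlier work identifies how the stationary bias under Markovian data depends on the network, or bounds this dependence from below.

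**Beyond the Spectral Gap.** With independent samples, sums over the whole spectrum of $W$ describe the *fluctuations* of local iterates (Vogels et al., 2022; Takezawa et al., 2026; Li et al., 2026). The echo governs a shift of the *mean*, which remains after averaging over clients and time.

**Techniques.** Removing one site and tracking its reaction on itself is the cavity idea of statistical physics (Thouless et al., 1977). The path representation in Appendix B is a Feynman–Kac formula, as in the parabolic Anderson model (Carmona and Molchanov, 1994). Lemma C.1 is the covariance argument of Ibragimov (1962). Comparison with the covering tree is classical. The principle that averaging edge weights lowers return probabilities appears in Fontes and Mathieu (2006) and Aldous and Lyons (2007).

## A FIRST-ORDER EXPANSIONS

*Proof of Proposition 3.1.* Constants in $O(\cdot)$ depend on the problem and on $W$, but not on $\gamma$ or the sample path.

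Let $B=\sup_{k,\xi}|g_k(\theta^\star,\xi)|$. We have $|\theta-\gamma g_k(\theta,\xi)-\theta^\star|\le(1-\gamma\mu)|\theta-\theta^\star|+\gamma B$. Hence all stationary iterates lie within $B/\mu$ of $\theta^\star$, and all gradients are bounded. Since $W^s$ converges geometrically, unrolling the recursion gives

$$\theta_0^k-\bar\theta_0=-\gamma\sum_{s\ge1}\sum_j\Big((W^s)_{kj}-\frac1m\Big)g_j(\theta^j_{-s},\xi^j_{1-s})=O(\gamma).\tag{3}$$

Let $\xi_t=(\xi_t^k)_k$, with kernel $P$, and let $x_t=\bar\theta_t-\theta^\star$. Define

$$\bar g(x,\xi)=\frac1m\sum_kg_k(\theta^\star+x,\xi^k),\qquad\eta(x,\xi)=\bar g(x,\xi)-\nabla f(\theta^\star+x),\qquad\bar\varepsilon=\eta(0,\cdot).$$

By (3),

$$x_1-x_0=-\gamma\bar g(x_0,\xi_1)+O(\gamma^2)=-\gamma\bar\varepsilon(\xi_1)+O(\gamma|x_0|+\gamma^2).\tag{4}$$

**Poisson equation.** Let $h(x,\xi)$ be centered in $\xi$, with $h$ and its first two $x$-derivatives bounded for $|x|\le B/\mu$. Put $\hat h=\sum_{s\ge1}P^sh$. By (1), each of these derivatives of $\hat h$ at $x$ is at most a constant times the supremum over $\xi$ of the same derivative of $h$ at $x$. Stationarity and the Markov property give

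$$\mathbb Eh(x_0,\xi_1)=\mathbb E\big[(\hat h-P\hat h)(x_0,\xi_0)\big]=\mathbb E\big[\hat h(x_1,\xi_1)-\hat h(x_0,\xi_1)\big].\tag{5}$$

**Moments.** Let $\phi(x)=|x|^p$ with $p\in\{2,4\}$. Expanding $\mathbb E\phi(x_1)=\mathbb E\phi(x_0)$ with (4) gives

$$\mathbb E\langle\nabla\phi(x_0),\bar g(x_0,\xi_1)\rangle=O\big(\gamma\,\mathbb E(|x_0|+\gamma)^{p-2}\big).$$

The function $h=\langle\nabla\phi,\eta\rangle$ has $x$-gradient $O(|x|^{p-2})$. By (5), its expectation obeys the same bound. Strong convexity then gives $\mathbb E|x_0|^p=O(\gamma\,\mathbb E(|x_0|+\gamma)^{p-2})$. Thus $\mathbb E|x_0|^2=O(\gamma)$ and $\mathbb E|x_0|^4=O(\gamma^2)$.

With these moments and (4), identity (5) becomes

$$\mathbb Eh(x_0,\xi_1)=-\gamma\sum_{s\ge1}\mathbb E\big[\partial_xh(0,\xi_s)\,\bar\varepsilon(\xi_0)\big]+O(\gamma^{3/2}).\tag{6}$$

**Variance.** Let $\Sigma=\mathbb Ex_0x_0^\top$ and $Y=\mathbb E[\bar g(x_0,\xi_1)x_0^\top]$. Stationarity and (4) give $Y+Y^\top=\gamma\,\mathbb E\bar\varepsilon\bar\varepsilon^\top+O(\gamma^{3/2})$. By (6) with $h=\eta x^\top$,

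$$Y=\bar A\Sigma-\gamma\sum_{s\ge1}\mathbb E\big[\bar\varepsilon(\xi_s)\bar\varepsilon(\xi_0)^\top\big]+O(\gamma^{3/2}).$$

Since the clients are independent, $\bar A\Sigma+\Sigma\bar A=\frac\gamma m\mathcal C+O(\gamma^{3/2})$. By (3), replacing $\bar\theta_0$ by local iterates changes second moments by $O(\gamma^{3/2})$. This proves the first claim.

**Bias.** At stationarity, the average gradient has mean zero. Therefore

$$0=\mathbb E\bar g(x_0,\xi_1)+\frac1m\sum_k\mathbb E\big[\nabla^2\ell_k(\theta^\star,\xi_1^k)(\theta_0^k-\bar\theta_0)\big]+O(\gamma^{3/2}).$$

By Taylor's formula and (6) with $h=\eta$, the first term equals

$$\bar A\,\mathbb Ex_0+\tfrac12\nabla^3f(\theta^\star)\Sigma-\frac\gamma{m^2}\sum_k\sum_{s\ge1}c_k(s)+O(\gamma^{3/2}).$$

For the second term, replace $\theta^j_{-s}$ by $\theta^\star$ in (3), at a cost $O(\gamma^{3/2})$ in $L^1$. Set $v_k=\sum_{s\ge1}\sum_j((W^s)_{kj}-\frac1m)\nabla f_j(\theta^\star)$. By independence of the clients, the second term equals

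$$-\frac\gamma m\sum_k\nabla^2f_k(\theta^\star)v_k-\frac\gamma m\sum_k\sum_{s\ge1}\Big((W^s)_{kk}-\frac1m\Big)c_k(s)+O(\gamma^{3/2}).$$

The two terms in $m^{-2}$ cancel, and the equation determines $\mathbb Ex_0$. Also, $\mathbb E\theta_0^i=\theta^\star+\mathbb Ex_0-\gamma v_i+O(\gamma^{3/2})$.

The same computation for the noiseless losses $f_k$ gives $\theta_i^{\rm det}$, with the same terms in $v$. Subtracting proves the second claim. ∎

## B LOWER BOUNDS

*Proof of Theorem 4.1.* Let $h=L-\mu$ and $q=\mu/(2h)\le\frac12$. Each client has a refresh chain on $\{0,1\}$, with $\pi(1)=q$ and $\lambda=2^{-1/\tau}$, and the loss

$$\ell(\theta,\xi)=\tfrac12(\mu+h\xi)\theta^2-b\theta .$$

The mean curvature is $\bar A=3\mu/2$, and $\theta^\star=b/\bar A$. We choose $b$ so that $h\theta^\star\sqrt{q(1-q)}=\sigma$. This problem belongs to $\mathcal Q$. Define

$$p=\frac{\gamma h}{1-\gamma\mu},\qquad\bar\beta=1-\gamma\bar A=(1-\gamma\mu)(1-pq),\qquad p'=\frac{p(1-q)}{1-pq}=\frac{\gamma h(1-q)}{\bar\beta}.$$

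Note that $p'\le p\le\gamma L$.

**Path representation.** Let $(X_r)$ be the Markov chain with kernel $W$ and uniform marginals, independent of the data. Unroll (DSGD) and reverse time, which preserves the law of the refresh chains. We get

$$\mathbb E\bar\theta_0=\gamma b\sum_{s\ge0}(1-\gamma\mu)^s\,\mathbb EZ_s,\qquad Z_s=\mathbb E\Big[\prod_{r=1}^s\big(1-p\,\xi_r^{X_r}\big)\Bigm|X\Big].\tag{7}$$

**Effect of earlier visits.** Fix the path $X$ and a client $k$. For $t\ge1$, let

$$I_t=\mathbf 1\{X_t=k\},\qquad\Pi_t=\prod_{1\le r<t}(1-pI_r\xi_r^k),\qquad y_t^k=\frac{\mathbb E[\xi_t^k\Pi_t]}{q\,\mathbb E\Pi_t}.$$

Then $y_1^k=1$, and the refresh dynamics give

$$y^k_{t+1}=\lambda\,y^k_t\,\frac{1-pI_t}{1-pqI_ty^k_t}+1-\lambda .$$

By induction, $0\le y_t^k\le1$. The fraction is therefore at most $1-p'I_t$, and

$$1-y^k_{t+1}\ge\lambda\big[p'I_t+(1-p'I_t)(1-y_t^k)\big].$$

Iterating this inequality gives

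$$1-y_r^k\ge p'\sum_{j=1}^{r-1}\lambda^jI_{r-j}\prod_{i=1}^{j-1}(1-p'I_{r-i}).\tag{8}$$

Put $\delta_r=1-y_r^{X_r}\ge0$. Since the clients are independent, $Z_r/Z_{r-1}=1-pq(1-\delta_r)$. Hence

$$Z_s=(1-pq)^s\prod_{r\le s}\Big(1+\frac{pq\,\delta_r}{1-pq}\Big)\ge(1-pq)^s\Big(1+\frac{pq}{1-pq}\sum_{r\le s}\delta_r\Big).$$

Insert this in (7) and use $\gamma b/(1-\bar\beta)=\theta^\star$. We obtain

$$\mathbb E\bar\theta_0-\theta^\star\ge\theta^\star\frac{pq}{1-pq}\sum_{r\ge1}\bar\beta^r\,\mathbb E\delta_r.\tag{9}$$

**Summing over returns.** Let

$$u_j^k=\mathbb E\big[\mathbf 1\{X_j=k\}(1-p')^{\#\{0<i<j\,:\,X_i=k\}}\bigm|X_0=k\big].$$

By (8), $\mathbb E\delta_r\ge\frac{p'}m\sum_k\sum_{j=1}^{r-1}\lambda^ju_j^k$.

Set $z=\lambda\bar\beta$, and let $F_k$ be the generating function at $z$ of the first return time to $k$. Decomposing paths at their returns gives

$$U_k:=\sum_{j\ge1}z^j(W^j)_{kk}=\frac{F_k}{1-F_k},\qquad\sum_{j\ge1}z^ju_j^k=\frac{F_k}{1-(1-p')F_k}=\frac{U_k}{1+p'U_k}.$$

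Also, $\frac{pq}{1-pq}\cdot\frac{\bar\beta}{1-\bar\beta}=\frac{hq}{\bar A}=\frac13$. So (9) yields

$$\mathbb E\bar\theta_0-\theta^\star\ge\frac{\theta^\star p'}{3m}\sum_k\frac{U_k}{1+p'U_k}.$$

Finally,

$$\theta^\star p'\ge\gamma\sigma\sqrt{(1-q)/q}=\gamma\sigma\sqrt{2\kappa-3}\ge\gamma\sigma\sqrt{\kappa/2}.$$

Since $1-\frac32x\ge2^{-3x}$ on $[0,\frac13]$, we have $z\ge2^{-4/n}$ and $U_k\ge\mathcal E_k(n/4)$. The claim follows from $p'\le\gamma L$ and $3\sqrt2\le5$. ∎

*Proof of Proposition 4.5.* Use the uniform refresh chain on $\{\pm1\}$ with $\lambda=\frac12$. Let $g(\theta,\xi)=(a-h\xi)(\theta-\theta^\star)-\sigma\xi$, with $a=3\mu/2$ and $h=\mu/2$. The errors satisfy

$$e_t^k=\sum_jW_{kj}\big[(1-\gamma_ta+\gamma_th\xi_t^j)e^j_{t-1}+\gamma_t\sigma\xi_t^j\big],\qquad e_0^k=\sigma/\mu.$$

Thus $\hat\theta_T-\theta^\star$ is a polynomial in the $\xi_t^k$ with nonnegative coefficients. Every monomial has nonnegative mean, because $\xi_0^k$ is uniform and the ratios $\xi_t^k/\xi_{t-1}^k$ are independent signs of mean $\frac12$.

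We keep only the constant term and part of the coefficient of each $\xi_{t-2}^k\xi_t^k$. With $\Gamma_t=\prod_{t<r\le T}(1-\gamma_ra)$, this gives

$$\mathbb E\hat\theta_T-\theta^\star\ge\frac\sigma\mu\Gamma_0+\frac{h\sigma}{4}\,\frac{\operatorname{tr}W^2}m\sum_{t=3}^T\gamma_{t-2}\gamma_t(1-\gamma_{t-1}a)\Gamma_t .$$

We have $1-\gamma_ta\ge\frac12$, so the first term suffices for $T\le2$.

For $T\ge3$, use $(W^2)_{kk}=\sum_jW_{kj}^2\ge1/\Delta$ and $\gamma_{t-2}\gamma_t\Gamma_t\ge(\gamma_t\Gamma_t)^2$. The sum $\sum_{t=3}^Ta\gamma_t\Gamma_t$ telescopes to $1-\Gamma_2$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\hat\theta_T-\theta^\star\ge\frac{\sigma\Gamma_2}{4\mu}+\frac{h\sigma(1-\Gamma_2)^2}{8\Delta a^2T}.$$

Either $\Gamma_2\ge\frac12$ or $1-\Gamma_2\ge\frac12$, and each case gives the claim. ∎

## C UPPER BOUNDS

Assume A1–A4 and (2). Let $e_t=\Theta_t-\Theta_{\rm det}$, $\mathbf A_t=\operatorname{diag}(A_k(\xi_t^k))_k$ and $\varepsilon_t=(\varepsilon_k(\xi_t^k))_k$. Then

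$$e_t=\mathbf W\big((I-\gamma\mathbf A_t)e_{t-1}-\gamma\varepsilon_t\big),\qquad\|e_t\|_2\le\sqrt m\,\sigma/\mu.\tag{10}$$

Put $\beta=1-\gamma\mu\ge\frac34$, $\bar A_k=\pi_kA_k$ and $\tilde A_k=A_k-\bar A_k$. We have $\|\tilde A_k\|\le L$ and $\pi_k|\tilde A_kv|^2\le L|v|^2_{\bar A_k}$. Define

$$\eta_t^k=\tilde A_k(\xi_t^k)e_{t-1}^k+\varepsilon_k(\xi_t^k),\qquad\nu_k=\|\eta_t^k\|_2,\qquad G_k=\sum_{s\ge1}2^{-s/(4\tau)}\beta^{s-1}(W^s)_{kk}.$$

Since $\beta^{s-1}\le2\cdot2^{-\gamma\mu s}$, we have $0<G_k\le2\mathcal E_k(4n)$. By (2), $\gamma LG_k\le1/100$.

### C.1 Removing One Client's Noise

Fix $k$. Let $\mathcal O$ be the $\sigma$-field generated by the entire streams of the other clients, and let $\mathcal F_u=\mathcal O\vee\sigma(\xi_v^k:v\le u)$.

**Lemma C.1.** *Let $h$ be an $\mathcal F_u$-measurable random function of the sample, with $\pi_kh=0$. For $s\ge0$,*

$$\big\|\mathbb E[h(\xi^k_{u+s})\mid\mathcal F_u]\big\|_2\le3\cdot2^{-s/(2\tau)}\max\Big(\|h(\xi^k_{u+s})\|_2,\ (\mathbb E\,\pi_k|h|^2)^{1/2}\Big).$$

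*Proof.* The conditional law of $\xi_{u+s}^k$ is $Q=P_k^s(\xi_u^k,\cdot)$. Cauchy–Schwarz for the measure $|Q-\pi_k|\le Q+\pi_k$ gives

$$|Qh|^2\le2\,d_{\rm TV}(Q,\pi_k)\,\big(Q|h|^2+\pi_k|h|^2\big).$$

Take expectations and use (1). ∎

Let $\mathbf A_t'$ be $\mathbf A_t$ with its $k$-th block replaced by $\bar A_k$. Let $e'_t$ be the stationary solution of (10) with $\mathbf A_t'$ in place of $\mathbf A_t$ and with $\varepsilon_k$ set to zero.

Put $M_t=\mathbf W(I-\gamma\mathbf A_t')$, and let $\iota_k$ embed $\mathbb R^d$ as the $k$-th block. Then $e_t-e_t'=M_t(e_{t-1}-e'_{t-1})-\gamma\mathbf W\iota_k\eta_t^k$. Hence

$$e_t=e_t'-\gamma\sum_{u\le t}\Phi_{t,u}\eta_u^k,\qquad\Phi_{t,u}=M_t\cdots M_{u+1}\mathbf W\iota_k.\tag{11}$$

Both $e_t'$ and $\Phi_{t,u}$ are $\mathcal O$-measurable, and $\eta_u^k$ is $\mathcal F_u$-measurable. Since $W$ is nonnegative, the $j$-th block of $\Phi_{t,u}$ satisfies

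$$\|\Phi^j_{t,u}\|\le\beta^{t-u}(W^{t-u+1})_{jk}.\tag{12}$$

Let $h$ be a deterministic centered function with values in $\mathbb R^d$. Then $h(\xi_1^k)$ is independent of $e_0'$. Apply Lemma C.1 to each remaining term of (11), with $t=0$ and $u=1-s$. This gives

$$\big|\mathbb E\langle h(\xi_1^k),e_0^k\rangle\big|\le3\gamma G_k\nu_k\,(\pi_k|h|^2)^{1/2}.\tag{13}$$

For $j\ge1$, let $e^{[j]}$ be $e_0^k$ with the terms $u>1-j$ of (11) deleted. It is $\mathcal F_{1-j}$-measurable, and by (12),

$$\|e_0^k-e^{[j]}\|_2\le2^{j/(4\tau)}\gamma G_k\nu_k.\tag{14}$$

### C.2 Size of the Noise at Stationarity

Define

$$a_k^2=\mathbb E|e_0^k|^2_{A_k(\xi_1^k)},\qquad\bar a_k^2=\mathbb E|e_0^k|^2_{\bar A_k},\qquad N_k=\sigma+\sqrt L\,a_k.$$

**Lemma C.2.** *We have $\nu_k\le3N_k$, $\sqrt L\,\bar a_k\le2N_k$ and $\sum_kN_k^2\le4m\sigma^2$. If $W$ is symmetric, then also $\sum_kG_kN_k\le3\sigma\sum_kG_k$.*

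*Proof.* By A3, $\mathbb E[A_k(\xi_1^k)\mid\mathcal F_{1-\tau}]\succeq\frac12\bar A_k$. Apply this to $e^{[\tau]}$ and use (14) twice. We get

$$\bar a_k\le\sqrt2\,a_k+(1+\sqrt2)\sqrt L\,\|e_0^k-e^{[\tau]}\|_2\le\sqrt2\,a_k+3\sqrt L\,\gamma G_k\nu_k .$$

Hence

$$\nu_k\le\sigma+\sqrt L(a_k+\bar a_k)\le\sigma+(1+\sqrt2)\sqrt L\,a_k+0.03\,\nu_k.$$

As $\nu_k$ is finite, the first two claims follow.

Next, $|e_1|\le|e_0-\gamma(\mathbf A_1e_0+\varepsilon_1)|$ and $\mathbb E|e_1|^2=\mathbb E|e_0|^2$. Expanding the square and using (13) gives

$$\sum_ka_k^2\le-\mathbb E\langle\varepsilon_1,e_0\rangle+\frac\gamma2\sum_kN_k^2\le\sum_k\Big(9\gamma G_k+\frac\gamma2\Big)N_k^2\le\frac1{4L}\sum_kN_k^2 .$$

Since $N_k^2\le2\sigma^2+2La_k^2$, the third claim follows.

Now let $W$ be symmetric. By (10),

$$|e_1|^2+2\gamma\langle\mathbf We_1,\varepsilon_1\rangle\le|e_1+\gamma\mathbf W\varepsilon_1|^2\le|(I-\gamma\mathbf A_1)e_0|^2\le|e_0|^2-\gamma|e_0|^2_{\mathbf A_1}.$$

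So $\sum_ka_k^2\le-2\,\mathbb E\langle\mathbf We_1,\varepsilon_1\rangle$.

For each $k$, expand the $k$-th block of $\mathbf We_1$ with (11). By (12), the $k$-th block of $\mathbf W\Phi_{1,1-s}$ has norm at most $\beta^s(W^{s+2})_{kk}$. With $S=\sum_kG_kN_k$, Lemma C.1 gives

$$\sum_ka_k^2\le2\gamma\sigma\sum_k\nu_k\sum_{s\ge0}3\cdot2^{-s/(2\tau)}\beta^s(W^{s+2})_{kk}\le12\gamma\sigma\sum_k\nu_kG_k\le36\gamma\sigma S .$$

Let $H=\sum_kG_k$. By Cauchy–Schwarz,

$$S\le\sigma H+\big(H\max_kG_k\big)^{1/2}(36\gamma L\sigma S)^{1/2}\le\sigma H+(\sigma HS)^{1/2}.$$

This implies $S\le3\sigma H$. ∎

### C.3 Bias

*Proof of Theorem 4.2.* Let $r_k=\mathbb E[\tilde A_k(\xi_1^k)e_0^k]$. Apply (13) to $h=\tilde A_kv$ for every vector $v$. This gives

$$|r_k|_{\bar A_k^{-1}}\le9\gamma\sqrt L\,G_kN_k.\tag{15}$$

Put $x=\mathbb Ee_0$, $\bar{\mathbf A}=\operatorname{diag}(\bar A_k)_k$ and $y=\bar{\mathbf A}x+r$. Taking means in (10) gives $x=\mathbf W(x-\gamma y)$. Hence $2\langle x,y\rangle\le\gamma|y|^2\le|y|^2_{\bar{\mathbf A}^{-1}}$, and

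$$|r|^2_{\bar{\mathbf A}^{-1}}=|y|^2_{\bar{\mathbf A}^{-1}}-2\langle x,y\rangle+|x|^2_{\bar{\mathbf A}}\ge\mu|x|^2.$$

The first claim follows from (15), $\sum_kN_k^2\le4m\sigma^2$ and $G_k\le2\mathcal E_k(4n)$.

For a problem in $\mathcal Q$, all $\bar A_k$ equal $\bar A$. Averaging the blocks of $x=\mathbf W(x-\gamma y)$ gives

$$\mathbb E\bar\theta_0-\theta^\star=-\frac1m\bar A^{-1}\sum_kr_k.$$

By (15), its norm is at most $\frac{9\sqrt\kappa\,\gamma}m\sum_kG_kN_k$. The last part of Lemma C.2 gives the second claim. ∎

### C.4 Variance

*Proof of Theorem 4.4.* We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a square-integrable function of independent variables, and $Z_k$ is a function of all of them but the $k$-th, then

$$\mathbb E|Z-\mathbb EZ|^2\le\sum_k\mathbb E|Z-Z_k|^2.$$

Apply it to the $m$ streams, with $Z_k$ the network average obtained from $e'_0$. By (11),

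$$\mathbb E|\bar\theta_0-\mathbb E\bar\theta_0|^2\le\frac{\gamma^2}{m^2}\sum_k\|S_k\|_2^2,\qquad S_k=\sum_{u\le0}\Psi_u\eta_u^k.$$

Here $\Psi_u=\sum_j\Phi_{0,u}^j$ is $\mathcal O$-measurable, and $\|\Psi_u\|\le\beta^{|u|}$ by (12).

**Conditional means.** Fix $k$ and set $\zeta_j=\|\mathbb E[\eta_1^k\mid\mathcal F_{1-j}]\|_2$. For $j\ge1$, write

$$\eta_1^k=\varepsilon_k(\xi_1^k)+\tilde A_k(\xi_1^k)e^{[j]}-\gamma\sum_{s=1}^{j-1}\tilde A_k(\xi_1^k)\Phi^k_{0,1-s}\eta^k_{1-s}.$$

We bound the contribution of each term to $\zeta_j$.

- The first contributes at most $3\cdot2^{-j/(2\tau)}\sigma$, by Lemma C.1.
- For the second, both norms in Lemma C.1 are at most $\sqrt L(a_k+\bar a_k)+L\|e_0^k-e^{[j]}\|_2\le4\cdot2^{j/(4\tau)}N_k$. It contributes at most $12\cdot2^{-j/(4\tau)}N_k$.
- In the sum, condition term $s$ on $\mathcal F_{1-s}$ first. By (1), $\|P_k^s\tilde A_k\|\le2^{1-s/\tau}L$. The sum contributes at most $6\gamma LG_kN_k$.

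Since also $\zeta_0=\nu_k$, we have for all $j\ge0$

$$\zeta_j\le15N_k\big(2^{-j/(4\tau)}+\gamma LG_k\big).$$

**Martingale decomposition.** Let $i_0$ be the smallest integer with $2^{-i_0/4}\le\gamma LG_k$. Write

$$\eta_u^k=\sum_{i=0}^{i_0-1}D_{u,i}+\mathbb E[\eta_u^k\mid\mathcal F_{u-i_0\tau}],\qquad D_{u,i}=\mathbb E[\eta^k_u\mid\mathcal F_{u-i\tau}]-\mathbb E[\eta^k_u\mid\mathcal F_{u-(i+1)\tau}].$$

For fixed $i$, the vectors $\Psi_uD_{u,i}$ are orthogonal in $L^2$ within each residue class of $u$ modulo $\tau$. Hence

$$\Big\|\sum_u\Psi_uD_{u,i}\Big\|_2\le\sqrt{\frac\tau{\gamma\mu}}\;\zeta_{i\tau}\le30N_k2^{-i/4}\sqrt{\frac\tau{\gamma\mu}}.$$

The remaining conditional means contribute at most $\zeta_{i_0\tau}/(\gamma\mu)\le30\kappa G_kN_k$.

If $\tau>1/(\gamma\mu)$, we use the direct bound $\|S_k\|_2\le\nu_k/(\gamma\mu)$ instead. In both cases, $\|S_k\|_2^2\lesssim N_k^2\,(n/(\gamma\mu)+\kappa^2G_k^2)$. Lemmas C.2 and F.1 then give

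$$\mathbb E|\bar\theta_0-\mathbb E\bar\theta_0|^2\lesssim\frac{\sigma^2}m\Big(\frac{\gamma n}\mu+\kappa^2\gamma^2\mathcal E_{\max}(n)^2\Big).$$

By contraction and (10), $\|\hat\theta_T-\bar\theta_T\|_2\le\beta^T(|\theta_{\rm init}-\theta^\star|+\sigma/\mu)$. Adding the squared bias from Theorem 4.2 proves the first claim.

**Tightness.** If $\gamma L\,\mathcal E_{\max}(n)\le1/\kappa$, then $\kappa^2\gamma^2\mathcal E_{\max}(n)^2\le\gamma\mathcal E_{\max}(n)/\mu\lesssim\gamma n/\mu$. If $W$ is vertex-transitive and $m\ge\kappa$, then $\frac\kappa m\mathcal E_{\max}^2\le\mathcal E^2$. This gives the upper bound in the second claim.

For the lower bound, Corollary 4.3 supplies the second term. For the first, take $g(\theta,\xi)=\mu\theta+\sigma\xi$, with the uniform refresh chain on $\{\pm1\}$ and $\lambda=2^{-1/\tau}$. Then $\theta^\star=0$ and

$$\mathbb E\bar\theta_0^2=\frac{\gamma^2\sigma^2}m\,\frac{1+\beta\lambda}{(1-\beta^2)(1-\beta\lambda)}\ge\frac{\gamma n\sigma^2}{4\mu m}.\qquad∎$$

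## D CHOICE OF THE NETWORK

*Proof of Theorem 5.1.* Give each client $k$ exactly $\Delta$ outgoing arcs: one of weight $W_{kj}$ for each nonzero entry, and loops of weight zero for the rest. The reverse of the arc $k\to j$ is $j\to k$, and each loop is its own reverse.

The paths from $k$ that never follow an arc by its reverse form a $\Delta$-regular tree with root $o$. Give each tree edge the weight of its arc. This defines a symmetric stochastic operator $T_k$, whose walk projects onto the walk of $W$. Hence $(W^s)_{kk}\ge(T_k^s)_{oo}$.

Let $T$ be the simple random walk operator on the same tree, and let $\phi=(I-zT)^{-1}\delta_o\in\ell^2$. The function $\phi$ depends only on the depth, and we write $\phi_i$ for its value at depth $i$. Since $I-zT_k$ is positive definite,

$$1+\mathcal E_k(n)\ge\big[(I-zT_k)^{-1}\big]_{oo}\ge2\phi_0-\langle\phi,(I-zT_k)\phi\rangle.\tag{16}$$

Now $\langle\phi,T_k\phi\rangle=2\sum_{i\ge1}\phi_{i-1}\phi_i\,\omega_{k,i}$, where $\omega_{k,i}$ is the total weight of the edges between depths $i-1$ and $i$.

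Over all roots, each arc ends exactly $(\Delta-1)^{i-1}$ of the paths of length $i$. The weights of all arcs sum to $m$. So $\frac1m\sum_k\omega_{k,i}=(\Delta-1)^{i-1}$, which is also the value for $T$. Averaging (16) over $k$ gives

$$1+\mathcal E(n)\ge2\phi_0-\langle\phi,(I-zT)\phi\rangle=\phi_0 .$$

The Green function of the regular tree is (Woess, 2000, Lemma 1.24)

$$\phi_0=\frac{2(\Delta-1)}{\Delta-2+\sqrt{\Delta^2-4(\Delta-1)z^2}}.$$

Its term of order two gives $\phi_0\ge1+z^2/\Delta$.

Conversely, there exist $\Delta$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963). With uniform weights, $(W^s)_{kk}=(T^s)_{oo}$ for all $s$ below the girth. So $\mathcal E(n)\to\phi_0-1$. ∎

*Proof of Corollary 5.2.* Each step advances the index by one or two, so $(W^s)_{kk}=0$ for $1\le s<m/2$. Since $1-2^{-x}\ge x/2$ on $[0,1]$, we get $\mathcal E_{\max}(4n)\le8n\,2^{-m/(8n)}$. Apply Theorem 4.2. ∎

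## E LIMITS OF RICHARDSON–ROMBERG EXTRAPOLATION

*Proof of Theorem 6.1.* Use the uniform refresh chain on $\{\pm1\}$ with $\lambda=2^{-1/n'}$, so that $1/(1-\lambda)\le2n'$. Let $a=3\mu/2$. For $t\in[-1,1]$, take

$$g(\theta,\xi)=a\big(1+\tfrac t3\xi\big)\theta+\sigma\xi.$$

These problems belong to $\mathcal Q$ and have $\theta^\star=0$. Let $\frac\sigma aF(t)$ be the bias of the rule, and let $\|w\|_1=\sum_j|w_j|$.

**Power series in $t$.** For the step size $\gamma$, define two operators on bounded processes:

$$(\mathcal Ky)_u=\gamma a\sum_{s\ge0}(1-\gamma a)^sW^{s+1}y_{u-s},\qquad(\Xi y)_u^k=\xi_u^k\,y_{u-1}^k .$$

Both have norm at most one for the supremum norm. The stationary solution is

$$\Theta=-\frac\sigma a\sum_{i\ge0}\Big(-\frac t3\Big)^i(\mathcal K\Xi)^i\mathcal K\xi.$$

The same holds for each step size $\alpha_j\gamma$. Hence $F(t)=\sum_iF_it^i$, with $|F_i|\le\|w\|_13^{-i}$.

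Let $x_1,\dots,x_m$ be the eigenvalues of $W$. Put $u(y)=y/(1-y)$ and $u_i=u(\lambda x_i)$. The network average of $\mathcal K\Xi\mathcal K\xi$ has mean

$$\frac{\gamma a}m\sum_{s\ge1}(1-\gamma a)^{s-1}\lambda^s\operatorname{tr}W^s=\frac1m\sum_i\frac{\gamma au_i}{1+\gamma au_i}.$$

Therefore

$$F_1=\frac1{3m}\sum_i\varphi(\gamma au_i),\qquad\varphi(v)=\sum_j\frac{w_j\alpha_jv}{1+\alpha_jv}.$$

By the definition of the order, $|\varphi(v)-(-1)^{r-1}M_rv^r|\le2\|w\|_1|v|^{r+1}$ for $|v|\le\frac12$.

**The linear coefficient.** We have $u(y)^r=\sum_{s\ge r}\binom{s-1}{r-1}y^s$. Thus $R=\frac{(\gamma\mu)^r}m\sum_iu_i^r$. As $|u_i|\le2n'$, we get $R\le(2c_0)^r\le\frac12$. Also $R>0$, because all traces are nonnegative and the even ones are at least $1$.

For $y\in[0,1)$, we have $|u(-y)|\le(1-y)u(y)$. Hence

$$\tfrac12\big(u(y)^r+u(-y)^r\big)\ge\tfrac12\,y\,u(y)^r=\tfrac12(1-y)\,u(y)^{r+1}.$$

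Apply this at $y=\lambda|x_i|$ and sum over $i$. The left side is the part of $\sum_iu_i^r$ that comes from even powers of $W$, and the odd powers have nonnegative trace. It follows that

$$\sum_i|u_i|^{r+1}\le4n'\sum_iu_i^r.$$

If $\gamma\mu n'$ is small enough in terms of the rule, then $|\gamma au_i|\le\frac12$, and the remainder is at most half of the main term. We conclude that $|F_1|\ge|M_r|R/6$.

**From the coefficient to the supremum.** Truncating $F$ at degree $D$ changes it by at most $\|w\|_13^{-D}$ on $[-1,1]$. Bernstein's inequality states that a real polynomial $p$ of degree at most $D$ satisfies $|p'(0)|\le D\sup_{[-1,1]}|p|$. Hence

$$\sup_{[-1,1]}|F|\ge\frac{|M_r|R}{6D}-\|w\|_13^{-D}.$$

Take the smallest $D\ge1$ such that $2^{-D}\le|M_r|R/(12\|w\|_1)$. Since $D3^{-D}\le2^{-D}$, the right side is at least $|M_r|R/(12D)$. Moreover, $D\le C\log(1/R)$, where $C$ depends only on the rule. Choosing $c_0$ small enough completes the proof. ∎

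## F A USEFUL RESULT ON THE ECHO

**Lemma F.1.** *Let $W$ be symmetric and satisfy A2. For $n>0$ and every integer $M\ge1$,*

$$\mathcal E_k(n)\le\mathcal E_k(Mn)\le2M\,4^{1/n}\,\mathcal E_k(n).$$

*Proof.* The first inequality is immediate. Let $p_s=(W^s)_{kk}$. By the spectral theorem, $p_{s'}\le p_s$ whenever $s$ is even and $s'\ge s$. Hence

$$\mathcal E_k(Mn)\le p_1+2\sum_{j\ge1}4^{-j/(Mn)}p_{2j}.$$

For $(i-1)M<j\le iM$, we have $p_{2j}\le p_{2i}$ and $4^{-j/(Mn)}\le4^{-(i-1)/n}$. So

$$\mathcal E_k(Mn)\le p_1+2M\,4^{1/n}\sum_{i\ge1}4^{-i/n}p_{2i}\le2M\,4^{1/n}\,\mathcal E_k(n).\qquad∎$$
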